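\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An $O(\log^{3/4} n)$-approximation for inoculation\\ in bounded degree graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the inoculation game, the nodes of an $n$-node graph can be secured at a price, after which an infection spreads from a random node through the insecure ones. The best published approximation ratio for the social optimum is $O(\log n)$, even when degrees are bounded. We give a randomized polynomial-time algorithm with ratio $O(\Delta\log^{3/4}n)$, where $\Delta$ is the maximum degree. If edges are removed in place of nodes, the ratio is $O(\log^{3/4}n)$ on every weighted graph. We obtain the same ratio for small-set expansion and for partitioning into parts of size at most $s$. These two results hold for every graph and every $s$, provided the size bound may be exceeded by a fixed factor $1+\epsilon$. For $s=n^{1-\Omega(1)}$, the known ratio $O(\sqrt{\log n\log(n/s)})$ gives only $O(\log n)$.
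\end{abstract}

\section{Introduction}

A contagion can only travel along the links of a network, so a few well-placed inoculations may protect a whole population. The \emph{inoculation game} of Aspnes, Chang and Yampolskiy~\cite{ACY} is a basic model of this situation. Securing a node costs $C$, each infection costs $L$, and an outbreak at a random node reaches everything connected to it through insecure nodes.

Left to themselves, the nodes may do very badly. DiCicco, Poskanzer and Reichman~\cite{DPR} proved that in graphs of maximum degree $\Delta$ the worst-case \emph{price of anarchy} (PoA) is $\Theta(\sqrt{n\Delta})$. They also bounded it for trees, planar graphs and random graphs. These bounds come from estimating the social optimum. Indeed, when $\Delta$, $C$ and $L$ are fixed, the worst equilibrium of a connected graph always costs $\Theta(n)$, so the optimum alone determines the order of the PoA.

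This leaves the question of how to find a good inoculation strategy for a \emph{given} network, and with it an estimate of that network's PoA. The problem is NP-hard~\cite{ACY}. Linear programming gives an $O(\log n)$-approximation~\cite{CDK,KRSS}, and we know of no better published ratio for bounded degree graphs. Semidefinite programming cuts a graph in two with ratio $O(\sqrt{\log n})$~\cite{ARV}. However, a good inoculation strategy may cut the graph into $n^{\Omega(1)}$ pieces, and there the known semidefinite algorithms fall back to $O(\log n)$~\cite{KNS,BFK}.

We lower the exponent of the logarithm, however many pieces are needed.

\begin{itemize}
\item On bounded degree graphs, the social optimum can be approximated within $O(\log^{3/4}n)$, for all $C$ and $L$.

\item The same ratio holds on \emph{all} weighted graphs if the intervention removes edges. It also holds for balanced partitioning and small-set expansion, with a factor $1+\epsilon$ of slack in the size bound.

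\item With slack $n^{\delta}$ in the size bound, for any fixed $\delta>0$, the ratio for small-set expansion improves to $O(\sqrt{\log n})$. The other results are built on this trade-off.
\end{itemize}

\subsection{Preliminaries}

Graphs are undirected, with node set $V$ and $n\ge 3$ nodes. Logarithms are natural unless a base is shown, and ``with high probability'' means with probability at least $1-1/n$. As is customary, we treat solutions of convex programs, matrix exponentials and Gaussian samples as exact.

\subsubsection{Inoculation game}

\begin{definition}[Social cost~\cite{ACY}]
Let $C,L>0$. Suppose that the nodes of $I\subseteq V$ inoculate, and that the components of $G\setminus I$ have sizes $n_1,\dots,n_r$. A node of $I$ pays $C$, and a node of the $i$th component pays $Ln_i/n$. The total is
\[
\cost(I)=C|I|+\frac Ln\sum_{i=1}^r n_i^2 .
\]
The \emph{social optimum} is $\opt(G)=\min_I\cost(I)$.
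\end{definition}

In a Nash equilibrium the nodes decide independently, possibly at random, and none of them can lower its expected payment by deciding differently. We write $\poa(G)$ for the largest expected cost of an equilibrium divided by $\opt(G)$.

\subsubsection{Cuts and small sets}

A \emph{weighted graph} has a weight $c_{uv}\ge0$ on each pair of nodes, and $\sum_{uv}$ denotes a sum over unordered pairs. For $S\subseteq R\subseteq V$, let $\cut_R(S)$ be the total weight between $S$ and $R\setminus S$, and let $\cut(S)=\cut_V(S)$. For a vector $y$ indexed by nodes, $y(S)=\sum_{u\in S}y_u$.

\begin{definition}[Small-set expansion]
Given a weighted graph, node weights $y\ge0$ that are not all zero, and an integer $1\le s\le n$, put
\[
\phi(s,y)=\min\left\{\frac{\cut(S)}{y(S)}\;:\;|S|\le s,\ y(S)>0\right\}.
\]
\end{definition}

The usual small-set expansion problem is the case $y\equiv1$.

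\subsubsection{Metrics of negative type}

A finite family of vectors $(w_u)$ has \emph{negative type} if $d(u,v)=\|w_u-w_v\|^2$ satisfies the triangle inequality. Our algorithms rest on two known theorems. The first comes from the work of Arora, Rao and Vazirani~\cite{ARV}, Lee~\cite{Lee}, and Chawla, Gupta and R\"acke~\cite{CGR}. It follows from~\cite[Theorem 3.1]{ALN} by taking distances to the random set given there.

\begin{theorem}[\cite{CGR,ALN}]
\label{th:embed}
There is an absolute constant $A$ with the following property. For every family of at most $n$ vectors of negative type and every $r>0$, there are Euclidean vectors $(\psi_u)$ such that $\|\psi_u-\psi_v\|\le d(u,v)$ for all $u,v$, and
\[
\|\psi_u-\psi_v\|\ge \frac{r}{A\sqrt{\log n}}\qquad\text{whenever } d(u,v)\ge r .
\]
\end{theorem}

\begin{theorem}[Kirszbraun~\cite{Kir}]
\label{th:kir}
Every $1$-Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to a $1$-Lipschitz map on the whole space.
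\end{theorem}

\subsection{Summary of results}

We list the results starting from the application. Each one is deduced from the next, and the full proofs appear in Sections~\ref{sec:coarse}--\ref{sec:cover}.

\subsubsection{Approximating the social optimum}

\begin{theorem}
\label{th:main}
There is a randomized polynomial-time algorithm that, given a graph $G$ of maximum degree $\Delta\ge1$ and costs $C,L>0$, finds with high probability a set $I$ such that
\[
\cost(I)=O(\Delta\log^{3/4}n)\cdot\opt(G).
\]
The implied constant is absolute, and $C,L$ may depend on $n$.
\end{theorem}

\begin{proof}[Proof Idea]
Inoculating a node has the effect of removing at most $\Delta$ edges, and an edge can be removed by inoculating its ends. It is therefore enough to solve the edge version of the problem.
\end{proof}

\begin{cor}
\label{cor:poa}
For fixed $\Delta,C,L$, the PoA of a connected graph of maximum degree $\Delta$ can be estimated within a factor $O(\log^{3/4}n)$ in randomized polynomial time.
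\end{cor}

\begin{remark}
Theorem~\ref{th:main} beats $O(\log n)$ only when $\Delta=o(\log^{1/4}n)$. We do not improve the ratio for node removal in graphs of arbitrary degree. The remaining results need no degree bound.
\end{remark}

\subsubsection{Partitioning graphs of arbitrary degree}

\begin{theorem}
\label{th:partition}
Fix $0<\epsilon<1$. Given a weighted graph, a number $\gamma\ge0$ and an integer $1\le s\le n$, define the value of a partition $\mathcal P$ of $V$ as
\[
\sum_{P\in\mathcal P}\left(\cut(P)+\gamma|P|^2\right).
\]
Let $M$ be the least value of a partition whose parts have size at most $s$. A randomized polynomial-time algorithm finds, with high probability, a partition of value $O_\epsilon(\log^{3/4}n)\cdot M$ whose parts have size at most $(1+\epsilon)s$.
\end{theorem}

\begin{proof}[Proof Idea]
We collect cheap small sets until every node has been covered about $\log n$ times, giving more weight to nodes that have been covered less often. Ordering the sets at random turns this cover into a partition and cancels the factor $\log n$.
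\end{proof}

With $s=n$ and $\gamma=L/n$, this is the inoculation problem in which contacts are removed. With $\gamma=0$ and $s=n/k$, it is \emph{$k$-balanced partitioning}. In that case, merging parts greedily leaves at most $k$ parts of size at most $2n/k$, which is the usual form of the guarantee.

\subsubsection{Finding small sets with few outgoing edges}

\begin{theorem}
\label{th:sse}
Fix $0<\epsilon<1$. There is a randomized polynomial-time algorithm that, given a weighted graph, $y$ and $s$, finds with probability at least $1-e^{-n}$ a set $S$ with $y(S)>0$,
\[
|S|\le(1+\epsilon)s\qquad\text{and}\qquad \frac{\cut(S)}{y(S)}=O_\epsilon(\log^{3/4}n)\cdot\phi(s,y).
\]
\end{theorem}

\begin{proof}[Proof Idea]
Gaussian rounding can shrink a piece by a factor $m$ at a loss of $\sqrt{\log n\log m}$. Earlier algorithms start from the whole graph, so that $m=n/s$. We start from pieces that are already within a factor $O(m)$ of the target size, obtained as in the next theorem. The two losses add, and they are balanced when $\log m=\sqrt{\log n}$.
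\end{proof}

\begin{theorem}
\label{th:tradeoff}
There is a polynomial-time algorithm that, given a weighted graph, $y$, $s$ and a number $2\le m\le n$, finds a set $S$ with $y(S)>0$,
\[
|S|=O(ms)\qquad\text{and}\qquad \frac{\cut(S)}{y(S)}=O\!\left(\frac{\log n}{\sqrt{\log m}}\right)\cdot\phi(s,y).
\]
\end{theorem}

\begin{proof}[Proof Idea]
We solve a semidefinite relaxation and use its solution to define a diffusion on the graph, in which an edge of length $\ell$ has conductance proportional to $1/\ell$. Three facts are then combined:
\begin{enumerate}
\item The size constraints keep the vectors of the solution far from every subspace of low dimension.
\item After moving each vector by a small constant, the solution becomes $O(\sqrt{\log n})$-Lipschitz. The move may ruin near-orthogonality, but the first fact survives it. Hence the diffusion has many eigenvalues of size $O(\log n)$.
\item When there are many small eigenvalues, heat started at some node stays concentrated for a long time. One of its level sets is then small and has a light boundary.
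\end{enumerate}
\end{proof}

\subsection{Related work}

Aspnes, Chang and Yampolskiy~\cite{ACY} reduced the social optimum to a sum-of-squares partition problem and gave an $O(\log^{3/2}n)$-approximation. Chen, David and Kempe~\cite{CDK} and Kumar, Rajaraman, Sun and Sundaram~\cite{KRSS} improved the ratio to $O(\log n)$. These algorithms apply to graphs of any degree. The bounds of~\cite{DPR} concern the size of the PoA over families of graphs.

For $k$-balanced partitioning, Even, Naor, Rao and Schieber~\cite{ENRS} obtained a bicriteria ratio of $O(\log n)$. Krauthgamer, Naor and Schwartz~\cite{KNS} obtained $O(\sqrt{\log n\log k})$. For small-set expansion, R\"acke's decompositions~\cite{Rac} give $O(\log n)$ with no slack in the size, and Bansal et al.~\cite{BFK} give $O(\sqrt{\log n\log(n/s)})$ with slack $1+\epsilon$. Our ratio is smaller than those of~\cite{KNS,BFK} once $\log(n/s)$ grows faster than $\sqrt{\log n}$.

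The relaxation of~\cite{KNS} has integrality gap $\Omega(\log k)$ even for $k=n^{\Omega(1)}$, as shown in that paper. Its spreading constraints limit the sizes of balls. Ours limit sums of inner products, which also forces the solution to have high rank. Constraints of this type were used by Raghavendra, Steurer and Tetali~\cite{RST}.

Several of our steps adapt known ideas. Lemma~\ref{lem:heat} is a weighted form of the eigenvalue argument of Arora, Barak and Steurer~\cite{ABS}. Related local algorithms~\cite{KL,OT} allow polynomial slack in the size and find conductance $O(\sqrt{\phi})$ when the optimum is $\phi$, which gives no bounded ratio as $\phi\to0$. Following an embedding by Kirszbraun's theorem, as in Lemma~\ref{lem:smooth}, goes back to Johnson and Lindenstrauss~\cite{JL}. The normalization in Lemma~\ref{lem:sdp} is due to Chlamt\'a\v{c}, Makarychev and Makarychev~\cite{CMM}, and our Gaussian step is a variant of their orthogonal separators. The covering procedure in Section~\ref{sec:cover} follows~\cite{BFK}. What we add is the eigenvalue bound in Lemma~\ref{lem:coarse}, which turns the argument of~\cite{ABS} into a multiplicative approximation, and the rounding in two stages.

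\section{Coarse partitions}
\label{sec:coarse}

The goal of this section is Lemma~\ref{lem:coarse}, the first stage of the rounding. We begin by smoothing the vectors.

\begin{lemma}
\label{lem:smooth}
Let $(w_u)$ be a family of at most $n$ unit vectors of negative type, and let $0<\eta<1$. One can find in polynomial time vectors $(F_u)$ such that, for all $u,v$,
\[
\|F_u-w_u\|\le\eta\qquad\text{and}\qquad\|F_u-F_v\|\le\Lambda\, d(u,v),\qquad\text{where }\Lambda=2A\eta^{-2}\sqrt{\log n}.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:embed} with $r=\eta^2$. Let $(e_u)$ be orthonormal vectors in new coordinates, and put $p_u=(\Lambda\psi_u,\eta e_u)$. Consider $u\ne v$. If $d(u,v)\ge\eta^2$, then $\|p_u-p_v\|\ge2\ge\|w_u-w_v\|$. Otherwise $\|p_u-p_v\|\ge\eta>\|w_u-w_v\|$. So the map $p_u\mapsto w_u$ is $1$-Lipschitz, and Theorem~\ref{th:kir} extends it to a $1$-Lipschitz map $\Phi$.

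Set $F_u=\Phi(\Lambda\psi_u,0)$. Then $\|F_u-w_u\|\le\|\eta e_u\|=\eta$ and $\|F_u-F_v\|\le\Lambda\|\psi_u-\psi_v\|\le\Lambda d(u,v)$. Both requirements are convex in $F$, so such vectors can be found by convex programming.
\end{proof}

Next, consider a weighted graph on a set $R$ of at most $n$ nodes, with lengths $\ell_{uv}>0$ and masses $\mu_u>0$ satisfying
\begin{equation}
\label{eq:mass}
\mu_u\ge\sum_{v\in R}c_{uv}\ell_{uv}.
\end{equation}
For $f:R\to\mathbb R$ define
\[
\|f\|_\mu^2=\sum_u\mu_uf(u)^2,\qquad
(Qf)(u)=\frac1{\mu_u}\sum_v\frac{c_{uv}}{\ell_{uv}}\bigl(f(u)-f(v)\bigr).
\]
The operator $Q$ is self-adjoint for this norm, and its quadratic form is
\[
\mathcal E(f)=\sum_{uv}\frac{c_{uv}}{\ell_{uv}}\bigl(f(u)-f(v)\bigr)^2 .
\]
Let $0=\lambda_1\le\dots\le\lambda_{|R|}$ be its eigenvalues.

\begin{lemma}
\label{lem:heat}
Given $k$ and $\lambda>0$ with $\lambda_k\le\lambda$, and $2\le m\le n$, one can find in polynomial time a nonempty set $S\subseteq R$ such that
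\[
\mu(S)\le\frac{8m\,\mu(R)}{k}\qquad\text{and}\qquad\cut_R(S)\le\sqrt{\frac{12\lambda\log n}{\log m}}\;\mu(S).
\]
\end{lemma}

\begin{proof}
Let $f^u_t=e^{-tQ}\mathbf 1_u/\mu_u$. This function is nonnegative, because the off-diagonal entries of $-Q$ are. It satisfies $\sum_v\mu_vf_t^u(v)=1$, because $Q$ is self-adjoint and vanishes on constants. Put $T=(\log m)/(2\lambda)$. The functions $\mathbf 1_u/\sqrt{\mu_u}$ form an orthonormal basis, so
\[
\sum_u\mu_u\|f_T^u\|_\mu^2=\operatorname{Tr}e^{-2TQ}\ge\frac km\ge\sum_u\mu_u\cdot\frac k{2m}\left(\frac1{\mu(R)}+\frac1{n\mu_u}\right).
\]
Since $\|f_0^u\|_\mu^2=1/\mu_u$, there is a node $u$ for which $f=f_T^u$ satisfies both
\begin{equation}
\label{eq:return}
\|f\|_\mu^2\ge\frac{k}{2m\,\mu(R)}\qquad\text{and}\qquad\|f\|_\mu^2\ge\frac{\|f_0^u\|_\mu^2}{2mn}.
\end{equation}
The function $t\mapsto\log\|f_t^u\|_\mu^2$ is convex, being the logarithm of a nonnegative combination of exponentials. Its derivative at $T$ is $-2\mathcal E(f)/\|f\|_\mu^2$, and by~\eqref{eq:return} it falls by at most $\log(2mn)\le3\log n$ on $[0,T]$. Hence
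\[
\frac{\mathcal E(f)}{\|f\|_\mu^2}\le\frac{3\log n}{2T}=\frac{3\lambda\log n}{\log m}.
\]

Now truncate. Let $a=\|f\|_\mu^2/4$ and $g=\max\{f-a,0\}$. We have $\mathcal E(g)\le\mathcal E(f)$, and $g^2\ge f^2-2af$ gives $\|g\|_\mu^2\ge\|f\|_\mu^2/2$. By Markov's inequality and~\eqref{eq:return}, the support of $g$ has mass at most $1/a\le8m\mu(R)/k$.

Let $S_\theta=\{v:g(v)^2>\theta\}$, so that $\int_0^\infty\mu(S_\theta)\,d\theta=\|g\|_\mu^2$. By Cauchy--Schwarz and~\eqref{eq:mass},
\begin{align*}
\int_0^\infty\cut_R(S_\theta)\,d\theta&=\sum_{uv}c_{uv}\,|g(u)^2-g(v)^2|
\le\sqrt{\mathcal E(g)}\Bigl(\sum_{uv}c_{uv}\ell_{uv}\bigl(g(u)+g(v)\bigr)^2\Bigr)^{1/2}\\
&\le\sqrt{2\mathcal E(g)}\,\|g\|_\mu\le\sqrt{\frac{12\lambda\log n}{\log m}}\;\|g\|_\mu^2 .
\end{align*}
Thus some nonempty $S_\theta$ has both properties. We find such a set by examining the level sets of all the functions $f_T^u$.
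\end{proof}

\begin{definition}[Spread system]
A \emph{spread system} in a weighted graph consists of a nonempty set $U\subseteq V$, numbers $\pi_u>0$, and unit vectors $(w_u)_{u\in U}$ of negative type, such that all inner products are nonnegative and
\begin{equation}
\label{eq:spread}
\sum_{v\in U}\pi_v\ip{w_u}{w_v}\le1\qquad\text{for all }u\in U.
\end{equation}
Its \emph{length} is $X=\sum_{uv}c_{uv}d(u,v)$, where the sum is over pairs in $U$.
\end{definition}

\begin{lemma}
\label{lem:coarse}
Given a spread system of length $X$ and a number $2\le m\le n$, one can find in polynomial time disjoint sets $P_1,\dots,P_q\subseteq U$ such that
\[
\pi(P_j)\le960m\ \text{ for all }j,\qquad\sum_j\pi(P_j)\ge\frac56\pi(U),\qquad\sum_j\cut_U(P_j)=O\!\left(\frac{\log n}{\sqrt{\log m}}\right)X .
\]
\end{lemma}

\begin{proof}
If $X=0$, take the components formed by the edges of positive weight in $U$. The vectors agree on each component, so its $\pi$-measure is at most $1$ by~\eqref{eq:spread}.

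Assume $X>0$. Let $c(U)$ be the total edge weight inside $U$, and define
\[
\kappa=\frac X{\pi(U)},\qquad\ell_{uv}=d(u,v)+\frac X{c(U)},\qquad\mu_u=\kappa\pi_u+\sum_{v\in U}c_{uv}\ell_{uv}.
\]
Then $\sum_{uv}c_{uv}\ell_{uv}=2X$ and $\mu(U)=5X$. Let $F$ and $\Lambda=O(\sqrt{\log n})$ be given by Lemma~\ref{lem:smooth} with $\eta=1/4$.

We remove the sets $P_j$ one at a time. Let $R$ be the set of remaining nodes, and suppose that $\pi(R)>\pi(U)/6$. The restrictions of $c,\ell,\mu$ to $R$ satisfy~\eqref{eq:mass}. Put $k=\lceil\pi(R)/4\rceil$. Since~\eqref{eq:spread} implies $\pi_u\le1$, we have $1\le k\le|R|$. We claim that the operator $Q$ on $R$ satisfies
\begin{equation}
\label{eq:eigen}
\lambda_k\le24\Lambda^2 .
\end{equation}

Let $\varphi_1,\varphi_2,\dots$ be orthonormal eigenfunctions of $Q$, and expand $F_u=\sum_i\varphi_i(u)\xi_i$ on $R$, with vector coefficients $\xi_i$. Let $F'_u=\sum_{i<k}\varphi_i(u)\xi_i$. With all sums over nodes of $R$,
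\begin{equation}
\label{eq:energy}
\lambda_k\sum_{u}\mu_u\|F_u-F'_u\|^2\le\sum_i\lambda_i\|\xi_i\|^2=\sum_{uv}\frac{c_{uv}}{\ell_{uv}}\|F_u-F_v\|^2\le\Lambda^2X .
\end{equation}
The last step uses $\|F_u-F_v\|\le\Lambda d(u,v)$ and $d(u,v)\le\ell_{uv}$.

To bound the left side from below, note that all $F'_u$ lie in a subspace $H$ of dimension at most $k-1$. The operator $\sum_{u\in R}\pi_uw_uw_u^{\mathsf T}$ has the same nonzero eigenvalues as the matrix $(\ip{w_u}{w_v}\pi_v)_{u,v\in R}$. That matrix is nonnegative with row sums at most $1$, so the operator has norm at most $1$. Summing over an orthonormal basis of $H$ gives
\[
\sum_{u\in R}\pi_u\|\mathrm{proj}_Hw_u\|^2\le k-1\le\frac{\pi(R)}4 .
\]
As the $w_u$ are unit vectors, $\sum_{u\in R}\pi_u\|w_u-F'_u\|^2\ge3\pi(R)/4$. Minkowski's inequality now yields
\[
\Bigl(\sum_{u\in R}\pi_u\|F_u-F'_u\|^2\Bigr)^{1/2}\ge\Bigl(\frac{\sqrt3}2-\frac14\Bigr)\sqrt{\pi(R)}\ge\frac{\sqrt{\pi(R)}}2 .
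\]
Since $\mu_u\ge\kappa\pi_u$, the sum on the left of~\eqref{eq:energy} is at least $\kappa\pi(R)/4\ge X/24$. This proves~\eqref{eq:eigen}.

Apply Lemma~\ref{lem:heat} with $\lambda=24\Lambda^2$, and let the resulting set $S$ be the next piece. Because $k\ge\pi(U)/24$,
\[
\kappa\,\pi(S)\le\mu(S)\le\frac{8m\cdot5X}{\pi(U)/24}=960m\kappa,
\qquad\text{and}\qquad
\cut_R(S)=O\!\left(\frac{\log n}{\sqrt{\log m}}\right)\mu(S).
\]
After at most $n$ steps we reach $\pi(R)\le\pi(U)/6$ and stop. An edge of $U$ that leaves a piece is counted in $\cut_R(S)$ when the first of its ends is removed, and it appears at most twice in $\sum_j\cut_U(P_j)$. The pieces have total mass at most $5X$, which gives the last assertion.
\end{proof}

\section{Small sets}
\label{sec:small}

We now turn to Theorems~\ref{th:sse} and~\ref{th:tradeoff}. Let $S^*$ attain $\phi=\phi(s,y)$. If $\phi=0$, then some component formed by the edges of positive weight is optimal, and we return it. So assume $\phi>0$.

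The algorithms make a few guesses, each from a list of polynomial length. They try every possibility and return the best set found that meets the size bound. The first guess is the scale of $y$. If $v$ is a node of largest weight in $S^*$, then $y_v\le y(S^*)\le ny_v$. After dividing $y$ by one of the numbers $2^iy_v$ with $0\le i\le\log_2n$, and rescaling $\phi$ accordingly, we may assume
\[
1\le y(S^*)\le2 .
\]

\begin{lemma}
\label{lem:sdp}
Let $\pi_u=(y_u+1/s)/3$. In polynomial time one can list at most $n$ spread systems $(U,\pi,w)$, each satisfying
\begin{equation}
\label{eq:count}
\sum_{v\in U}\ip{w_u}{w_v}\le s\qquad\text{for all }u\in U,
\end{equation}
such that one of them has $\pi(U)\le y(U)$ and $\cut(U)+X\le12\phi\,y(U)$.
\end{lemma}

\begin{proof}
Minimize $\sum_{uv}c_{uv}\|z_u-z_v\|^2$ over families $(z_u)_{u\in V}$ that, together with the zero vector, have negative type, and that satisfy
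\begin{gather*}
\sum_v\ip{z_u}{z_v}\le s\|z_u\|^2,\qquad\sum_vy_v\ip{z_u}{z_v}\le2\|z_u\|^2\qquad\text{for all }u,\\
\sum_u\|z_u\|^2\le s,\qquad\sum_uy_u\|z_u\|^2\ge1 .
\end{gather*}
This is a semidefinite program. Assigning one unit vector to all of $S^*$ and zero to the other nodes is feasible, so the minimum is at most $\cut(S^*)\le2\phi$. The triangle inequalities involving zero give
\[
0\le\ip{z_u}{z_v}\le\min\{\|z_u\|^2,\|z_v\|^2\}\qquad\text{and}\qquad\bigl|\|z_u\|^2-\|z_v\|^2\bigr|\le\|z_u-z_v\|^2 .
\]

For $z_u\ne0$, let $w_u$ be the square-integrable function on $[0,\infty)$ that equals $z_u$ on $[0,\|z_u\|^{-2}]$ and is zero afterwards. Then
\[
\ip{w_u}{w_v}=\frac{\ip{z_u}{z_v}}{\max\{\|z_u\|^2,\|z_v\|^2\}},\qquad
d(u,v)=\|w_u-w_v\|^2\le\frac{2\|z_u-z_v\|^2}{\max\{\|z_u\|^2,\|z_v\|^2\}}.
\]
These are unit vectors, which we realize in $\mathbb R^n$ from their Gram matrix. They have negative type because the triangle inequality holds at each point of $[0,\infty)$. The first two constraints of the program imply~\eqref{eq:spread} and~\eqref{eq:count} on every set of nodes with $z_u\ne0$.

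List the nonempty sets $U_\theta=\{u:\|z_u\|^2>\theta\}$ for $\theta>0$, and let $X_\theta$ be their lengths. Integrating over $\theta\in(0,\infty)$,
\[
\int y(U_\theta)\ge1,\qquad\int|U_\theta|\le s,\qquad\int\cut(U_\theta)\le2\phi,\qquad\int X_\theta\le4\phi .
\]
Hence some nonempty $U=U_\theta$ satisfies
\[
\frac{|U|}s+\frac{\cut(U)+X}{6\phi}\le2y(U).
\]
This gives both $\pi(U)=(y(U)+|U|/s)/3\le y(U)$ and $\cut(U)+X\le12\phi\,y(U)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:tradeoff}}]
Guess the good system of Lemma~\ref{lem:sdp}, apply Lemma~\ref{lem:coarse} to it, and let $W=\bigcup_jP_j$. We have $y(U\setminus W)\le3\pi(U\setminus W)\le\pi(U)/2\le y(U)/2$, so $y(W)\ge y(U)/2>0$. Also $|P_j|\le3s\,\pi(P_j)$ and $\sum_j\cut(P_j)\le\cut(U)+\sum_j\cut_U(P_j)$. Therefore
\begin{equation}
\label{eq:pieces}
|P_j|\le2880ms,\qquad X\le24\phi\,y(W),\qquad\sum_j\cut(P_j)=O\!\left(\frac{\log n}{\sqrt{\log m}}\right)\phi\,y(W).
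\end{equation}
By averaging, one of the pieces is the required set.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sse}}]
Take $m=e^{\sqrt{\log n}}$, and let $P_1,\dots,P_q$ and $W$ be as in~\eqref{eq:pieces}. Call $v\in U$ \emph{far} from $u$ if $d(u,v)>\epsilon/2$. Every other node of $U$ has $\ip{w_u}{w_v}\ge1-\epsilon/4$, so by~\eqref{eq:count} there are at most $(1+\epsilon/3)s$ of those. Call a subset of $U$ \emph{large} if it has more than $(1+\epsilon)s$ nodes. Each member of a large set is far from at least $\epsilon s/2$ other members.

Let $F$ and $\Lambda=O_\epsilon(\sqrt{\log n})$ be given by Lemma~\ref{lem:smooth} with $\eta=\sqrt\epsilon/4$. Then $\|F_u\|\le2$, and far pairs satisfy $\|F_u-F_v\|\ge\sqrt{\epsilon/2}-\sqrt\epsilon/2\ge\sqrt\epsilon/5$. Draw a standard Gaussian vector $g$ and put
\[
h_u=\exp\bigl(\tau\ip{g}{F_u}-\tau^2\|F_u\|^2\bigr),\qquad\text{where }\tau^2=\frac{50}\epsilon\log\frac{11520m}\epsilon .
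\]
The Gaussian moment generating function gives
\[
\E h_u^2=1,\qquad\E h_u^4\le e^{16\tau^2},\qquad\E h_uh_v=e^{-\tau^2\|F_u-F_v\|^2/2}.
\]
In particular $\E(h_u-h_v)^2\le\tau^2\|F_u-F_v\|^2$ and $\E(h_u+h_v)^2\le4$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:sep}
\E|h_u^2-h_v^2|\le2\tau\Lambda\,d(u,v).
\end{equation}

The candidates are the sets $S_{j,\theta}=\{u\in P_j:h_u^2>\theta\}$. At most $n$ distinct nonempty sets arise in this way. We estimate three quantities, integrating over $\theta\in(0,\infty)$.

First, $\E\sum_j\int y(S_{j,\theta})=y(W)$.

Second, we use~\eqref{eq:sep} for edges inside a piece and $\E h_u^2=1$ for edges leaving it. Together with~\eqref{eq:pieces}, this gives
\[
\E\sum_j\int\cut(S_{j,\theta})\le2\tau\Lambda X+\sum_j\cut(P_j)\le\frac\beta4\,y(W)
\]
for some positive
\[
\beta=O_\epsilon\!\left(\sqrt{\log n\log m}+\frac{\log n}{\sqrt{\log m}}\right)\phi=O_\epsilon(\log^{3/4}n)\,\phi .
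\]

Third, two nodes $u,v\in P_j$ both lie in $S_{j,\theta}$ for a range of $\theta$ of length $\min\{h_u^2,h_v^2\}\le h_uh_v$. Hence
\begin{align*}
\E\sum_j\int y(S_{j,\theta})\,\mathbf 1[S_{j,\theta}\text{ is large}]
&\le\frac2{\epsilon s}\sum_j\sum_{u\in P_j}y_u\sum_{\substack{v\in P_j\\ v\text{ far from }u}}\E h_uh_v\\
&\le\frac2{\epsilon s}\,y(W)\cdot2880ms\cdot e^{-\epsilon\tau^2/50}=\frac{y(W)}2 .
\end{align*}

Consequently the random variable
\[
Z=\sum_j\int\Bigl(\beta\,y(S_{j,\theta})\,\mathbf 1[S_{j,\theta}\text{ is not large}]-\cut(S_{j,\theta})\Bigr)
\]
has $\E Z\ge\beta y(W)/4$. Whenever $Z>0$, some candidate $S$ is not large and has $\cut(S)<\beta\,y(S)$, as required.

It remains to bound the probability of this event. We have $Z\le\beta\sum_{u\in W}y_uh_u^2$, and the right side has second moment at most $\beta^2y(W)^2e^{16\tau^2}$. By Cauchy--Schwarz, $\Pr(Z>0)\ge e^{-16\tau^2}/16$. Since $\tau^2=O_\epsilon(\sqrt{\log n})$, polynomially many independent choices of $g$ bring the failure probability below $e^{-n}$.
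\end{proof}

\section{From small sets to inoculation strategies}
\label{sec:cover}

It remains to deduce Theorems~\ref{th:partition} and~\ref{th:main} and Corollary~\ref{cor:poa}.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:partition}}]
Write $f(S)=\cut(S)+\gamma|S|^2$. We first show that, for some $\alpha=O_\epsilon(\log^{3/4}n)$ and any nonzero $y\ge0$, we can find a set $S\subseteq V$ with
\begin{equation}
\label{eq:oracle}
|S|\le(1+\epsilon)s,\qquad y(S)>0,\qquad f(S)\le\alpha M\,\frac{y(S)}{y(V)}.
\end{equation}
Some part $P^*$ of an optimal partition has $y(P^*)>0$ and $f(P^*)/y(P^*)\le M/y(V)$. Guess $s'=|P^*|$. Add $4n$ new nodes with $y=0$, and join each of them to each old node by an edge of weight $\gamma s'/(4n)$. Let $\cut'$ denote cuts in the new graph, so that $\cut'(P^*)=f(P^*)$.

Apply Theorem~\ref{th:sse} to this graph with size bound $s'$. Let $S'$ be the output and $S=S'\cap V$. Since $|S'|\le2s'\le2n$, at least half of the new nodes lie outside $S'$. Thus
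\[
\cut'(S')\ge\cut(S)+\frac{\gamma s'|S|}2\ge\frac{f(S)}4,
\]
and~\eqref{eq:oracle} follows.

\medskip
Next we build a list of sets $S_1,S_2,\dots$, with repetitions allowed. Let $N=\lceil\log_2n\rceil$. A node covered $i$ times so far gets weight $y_v=2^{-i}$ if $i<N$, and weight $0$ otherwise. While $y\ne0$, append a set satisfying~\eqref{eq:oracle}. The process ends within $nN$ rounds, with every node covered at least $N$ times.

A round multiplies $y(V)$ by at most $\exp(-y(S)/(2y(V)))$. Initially $y(V)=n$, and at the start of the last round $y(V)\ge2^{1-N}\ge1/n$. So the ratios $y(S)/y(V)$ sum to at most $4\log n+1$, and
\[
\sum_if(S_i)=O(\alpha N)\,M .
\]

\medskip
Finally, order the list uniformly at random and assign each node to the first set that contains it. This gives a partition whose parts have size at most $(1+\epsilon)s$. Two nodes are separated only if the first set meeting the pair contains exactly one of them. This has probability at most $\frac1N\,|\{i:S_i\text{ contains exactly one of them}\}|$. Similarly, the part containing $v$ has expected size at most $\frac1N\sum_{i:v\in S_i}|S_i|$. Summing over edges and over nodes, the expected value of the partition is at most
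\[
\frac2N\sum_i\cut(S_i)+\frac\gamma N\sum_i|S_i|^2=O(\alpha)\,M .
\]
We take the best of $n$ random orders. By Markov's inequality, it exceeds twice this bound with probability at most $2^{-n}$. There are at most $n^2N$ calls to Theorem~\ref{th:sse}, and each fails with probability at most $e^{-5n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
An insecure node pays at least $L/n$, so $I=V$ is optimal when $C\le L/n$. Otherwise, give every edge of $G$ weight $C$ and apply Theorem~\ref{th:partition} with $\gamma=L/n<C$, $s=n$ and $\epsilon=1/2$.

Let $I^*$ be optimal, and let $n_1,\dots,n_r$ be the sizes of the components of $G\setminus I^*$. These components and the singletons of $I^*$ form a partition that cuts at most $\Delta|I^*|$ edges. Hence
\[
M\le2\Delta C|I^*|+\gamma|I^*|+\gamma\sum_in_i^2\le(2\Delta+1)\,\opt(G).
\]
Let $\mathcal P$ be the partition returned, and let $I$ consist of the nodes that have a neighbor in another part. Then $C|I|\le\sum_{P\in\mathcal P}\cut(P)$, and each component of $G\setminus I$ lies inside one part. So $\cost(I)$ is at most the value of $\mathcal P$, which is $O(\Delta\log^{3/4}n)\cdot\opt(G)$.
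\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:poa}}]
Every node can limit its payment to $C$, so an equilibrium costs at most $Cn$. A pure equilibrium exists~\cite{ACY}. If nobody inoculates in it, its cost is $Ln$. Otherwise, some inoculated node does not gain by switching, so the insecure components adjacent to it contain at least $Cn/L-1$ nodes in total. There are at most $\Delta$ of these components, so for large $n$ they contribute at least $\frac{L}{n\Delta}(Cn/L-1)^2=\Omega(n)$ to the cost.

Thus $\poa(G)=\Theta(n/\opt(G))$. If $I$ is the set given by Theorem~\ref{th:main}, then $n/\cost(I)$ is the required estimate.
\end{proof}

\end{document}
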